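# CONSTRAINT QUALIFICATIONS FOR INFINITE TRIGONOMETRIC MOMENT PROBLEMS IN $L_p$: A CLASSIFICATION FOR $1<p<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex programs over the nonnegative cone of $L_p(\mathbb T)$ are considered, with Fourier coefficients prescribed on a symmetric set of integers. If that set is finite, a feasible density that is positive almost everywhere guarantees strong duality, whatever the exponent. For general sets, the possible dependence on $p\in(1,2)$ is determined completely: a subset of $(1,2)$ occurs as the set of exponents in this range at which the constraint qualification is valid if and only if it is a countable union of closed sets. The same classification applies to the exponents at which the core or strong quasi-relative interior condition can be satisfied. For $p>2$, no valid exponent is isolated, so the classification does not extend to that range.

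**Key words.** constraint qualifications, quasi-relative interior, convex duality, spectral estimation, $\Lambda(q)$ sets

**AMS subject classifications.** 90C25, 90C46, 90C48, 42A70, 43A46

## 1. Introduction.

The subject of this paper is the way a constraint qualification depends on the space in which a convex program is posed. In spectral estimation [3], one minimizes a convex functional over the nonnegative densities in $L_p$ that have prescribed Fourier coefficients. The nonnegative cone has empty interior. Borwein and Lewis [6] showed that, with finitely many equations, strong duality nevertheless follows from one feasible point in the *quasi-relative interior* of the cone. This criterion works for every $1<p<\infty$.

Gowda and Teboulle [10] compared this criterion with the core condition of Rockafellar [15] and asked what survives for operators of infinite rank. They obtained duality under the strong quasi-relative interior condition (see also [1], [11], [19]) and gave a partial result on verifying it through quasi-relative interiors. Later duality theorems based on quasi-relative interiors need further hypotheses, typically on epigraphs [7], [9].

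We study the problem for infinitely many Fourier coefficients. The closest earlier results known to us concern Rudin's $\Lambda(q)$ sets [17], for which the Borwein–Lewis condition remains valid on a half-line of exponents. Bourgain's solution of the $\Lambda(q)$ problem [8] can be used to place the endpoint of that half-line anywhere in $(1,2)$. Since the cone acquires interior points at $p=\infty$, one might expect validity to persist as $p$ increases, or at least between two valid exponents. We show that no principle of this kind holds for $1<p<2$. **In this range the possible sets of valid exponents are exactly the $F_\sigma$ sets.** For instance, a fixed system of equations can be qualified at one arbitrarily chosen exponent in $(1,2)$ and at no other. For $p>2$ we prove an additional necessary condition. We do not classify the exponents $p\ge2$.

In § 2 we recall the constraint qualifications and restate their validity as an inequality. Section 3 contains the classification, its proof, and examples. The main step is § 3.3, where we construct equations that become qualified as $p$ *decreases* through a prescribed value.

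## 2. The quasi-relative interior constraint qualification.

All compact groups carry normalized Haar measure. Functions are real unless stated otherwise, $v^\pm=\max(\pm v,0)$, and the *spectrum* of a function is the support of its Fourier transform.

Let $\Lambda=-\Lambda$ be a nonempty subset of $\mathbb Z\setminus\{0\}$. Let $1<p<\infty$, $q=p/(p-1)$, $X=L_p(\mathbb T)$, and $S=\{x\in X:x\ge0\}$. Put
$$Ax=(\hat x(k))_{k\in\Lambda\cup\{0\}},$$
and give $Y=A(X)$ the quotient norm. Then $A^*$ identifies $Y^*$ isometrically with the functions in $L_q$ whose spectrum lies in $\Lambda\cup\{0\}$.

For a lower semicontinuous convex function $f$ with $\operatorname{dom}f=S$, consider
$$\text{(L)}\qquad \inf\{f(x):Ax=b\},$$
$$\text{(DL)}\qquad \sup\{\langle b,y^*\rangle-f^*(A^*y^*):y^*\in Y^*\}.$$
In the notation of [10], the relevant constraint qualifications are
$$\text{(R)}\qquad 0\in\operatorname{core}(b-A(S)),$$
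$$\text{(GCQ)}\qquad b\in A(S)\ \text{ and }\ \operatorname{cone}(b-A(S))\text{ is a closed subspace},$$
$$\text{(BL)}\qquad Ax_0=b\ \text{ for some }x_0\in X\text{ with }x_0>0\text{ a.e.}$$
Here (R) and (GCQ) coincide, because $A(S)-A(S)=Y$. By the theorem of Rockafellar and Robinson [14], [15], (R) implies $\inf(\mathrm L)=\max(\mathrm{DL})$ when the infimum is finite.

DEFINITION 2.1. The exponent $p$ is *valid* for $\Lambda$ if $\inf(\mathrm L)=\max(\mathrm{DL})$ for every $b$ satisfying (BL) and every $f$ as above with $\inf(\mathrm L)$ finite. The set of valid exponents is denoted by $E(\Lambda)$.

For a compact abelian group $G$ and a symmetric set $W\subset\widehat G$, let $V(W)$ be the space of real trigonometric polynomials with spectrum in $W$. If $W\neq\emptyset$ and $0\notin W$, put
$$\kappa_q(W)=\sup\{\|v\|_q/\|v^-\|_q:0\ne v\in V(W)\}.$$
These polynomials have mean zero, so
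$$\|v\|_1=2\|v^-\|_1.\tag{2.1}$$
For $q=\infty$, the condition $\kappa_q(\Lambda)=\infty$ describes the van der Corput sets [4], [12].

The following reduction uses standard arguments, and we claim no novelty for it.

PROPOSITION 2.1. *The following are equivalent:*

(a) (R) *holds for every $b$ satisfying* (BL).

(b) (GCQ) *holds for at least one $b$.*

(c) $p\in E(\Lambda)$.

(d) *Strong duality holds under* (BL) *for the single objective $f_p(x)=\int(x^p/p-2\sqrt x)$, $x\in S$.*

(e) $\kappa_q(\Lambda)<\infty$.

*Proof.* The preceding remarks give (a)⇒(b) and (a)⇒(c)⇒(d).

(e)⇒(a). Let $x_0$ be as in (BL), and put $B=\{h:\|h\|_p\le1,\ h\ge-x_0\}$. The set $A(B)$ is convex and weakly compact. It suffices to show that it is a neighborhood of $0$. Otherwise, separation gives $v_n\in A^*(Y^*)$ with $\|v_n\|_q=1$ and $\inf_{h\in B}\langle h,v_n\rangle\to0$. Taking $h\ge0$ shows that $\|v_n^-\|_q\to0$. Taking $h=-\min(x_0,1)$ then shows that $v_n\to0$ in measure, hence in $L_1$. Suitable Fejér means of $v_n-\int v_n$ now contradict (e).

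Suppose next that (e) fails. Choose $v_n\in V(\Lambda)$ with $\|v_n^-\|_q\le2^{-n}$ and $\|v_n\|_q\ge n$.

By (2.1), $u_n=v_n/\|v_n\|_q$ tends weakly to $0$ in $L_q$. Assume (R) holds at $b=Ax_0$, and put $\varepsilon_n=\|u_n^-\|_q+|\langle x_0,u_n\rangle|$, so that $\varepsilon_n\to0$. Every $z\in X$ satisfies $Az=\lambda A(x-x_0)$ for some $x\in S$ and $\lambda\ge0$. Thus $\langle z,u_n\rangle/\varepsilon_n$ is bounded below for every $z$, contrary to the uniform boundedness principle. Hence (b) fails.

The series $w=-\sum v_n$ converges in $L_1$, with $w^+\in L_q$ and $w\notin L_q$. Define $x_0>0$ by $x_0^{p-1}-x_0^{-1/2}=w$. Then $x_0\in L_p$, and $b=Ax_0$ satisfies (BL). For feasible $x\in S$, monotone convergence gives
$$\int xw=-\sum_n\langle x,v_n\rangle=\int x_0w=\int(x_0^p-\sqrt{x_0}).$$
By the pointwise gradient inequality, $x_0$ solves (L) for $f_p$. If strong duality held, $x_0$ would minimize $f_p-\langle\cdot,v\rangle$ for some $v\in L_q$. Pointwise minimization forces $v=w$, a contradiction. Hence (d) fails. □

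## 3. Comparison of exponents.

Our main result is the following.

THEOREM 3.1. *Let $E\subset(1,2)$. There is a nonempty symmetric set $\Lambda\subset\mathbb Z\setminus\{0\}$ with*
$$E(\Lambda)\cap(1,2)=E$$
*if and only if $E$ is an $F_\sigma$ set.*

By Proposition 2.1, we must describe the sets $\{q>2:\kappa_q(\Lambda)<\infty\}$. We first reduce to finite sets of frequencies. We then construct finite sets for which $\kappa_q$ is bounded on one side of a threshold and arbitrarily large at a given exponent on the other side. The proof is completed in § 3.4.

### 3.1. Finite sets of frequencies.

A *block* is a finite nonempty symmetric subset of $\widehat G\setminus\{0\}$, where $G$ is a finite product of circles and finite cyclic groups. There are countably many blocks. For each block, compactness shows that $\kappa_q$ is finite and continuous in $q$. Products of blocks satisfy
$$\kappa_q(W\times W')\le\min\{\kappa_q(W),\kappa_q(W')\},\tag{3.1}$$
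$$\kappa_q(W\times W')^{-q}\le\kappa_q(W)^{-q}+\kappa_q(W')^{-q}.\tag{3.2}$$
The first inequality follows by fixing one variable and integrating. The second follows by considering $v\otimes v'$, which can be negative only where one of its factors is negative.

PROPOSITION 3.1. *For every sequence $(W_i)$ of blocks there is a nonempty symmetric $\Lambda\subset\mathbb Z\setminus\{0\}$ such that, for each $q>2$,*
$$\kappa_q(\Lambda)<\infty\iff\sup_i\kappa_q(W_i)<\infty.$$

*Proof.* We first replace $W_i$ by a block in $\mathbb Z$, changing $\kappa_q$ by a factor of at most $2$ for $2\le q\le i+2$.

Let $W\subset\widehat G$ be a block. Embed $G$ in a torus $\mathbb T^d$ and put $\widetilde W=\{\gamma\in\mathbb Z^d:\gamma|_G\in W\}$. Restriction to cosets of $G$ gives $\kappa_q(\widetilde W)\le\kappa_q(W)$. Conversely, extend $v\in V(W)$ by $\tilde v(g+z)=v(g)$, where $z$ ranges over a box of coset representatives. The extension has the same distribution as $v$ and has spectrum in $\widetilde W$. Its Fejér means show that $\kappa_q(\widetilde W)=\kappa_q(W)$. By Dini's theorem, the constants of the finite truncations of $\widetilde W$ converge to $\kappa_q(W)$ uniformly on compact intervals of $q$.

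A block in $\mathbb Z^d$ is then mapped to $\mathbb Z$ by $\gamma\mapsto\gamma\cdot(1,N,\dots,N^{d-1})$. As $N\to\infty$, the distribution of $(t,Nt,\dots,N^{d-1}t)$ converges weakly to Haar measure. The integrals of $|v|^q$ and $(v^-)^q$ therefore converge uniformly for $v$ in the finite-dimensional unit sphere and $q$ in a compact interval. This gives the required replacement.

Now assume $W_i\subset\mathbb Z$. Choose positive integers $M_i$ such that $M_{i+1}/M_i$ is an integer exceeding $2\max W_i$, and put $\Lambda=\bigcup_iM_iW_i$. Clearly $\kappa_q(\Lambda)\ge\kappa_q(W_i)$.

Suppose $\kappa=\sup_i\kappa_q(W_i)<\infty$, and let $\Phi(a)=2\kappa^q(a^-)^q-|a|^q$. There is a constant $C$ such that
$$\Phi(a+d)\ge\Phi(a)+\Phi'(a)d+\Phi(d)-|d|^q-C|a|^{q-2}d^2.\tag{3.3}$$
Indeed, by homogeneity take $|d|=1$. For small $|a|$ the inequality follows by continuity, and for the remaining $a$ it follows from Taylor's formula.

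Let $v=\sum_id_i\in V(\Lambda)$, with $d_i\in V(M_iW_i)$ and $\|v\|_q=1$. Put $a_i=\sum_{j>i}d_j$. This is an average of translates of $v$, so $\|a_i\|_q\le1$. Every continuous function of $a_i$ has spectrum in $M_{i+1}\mathbb Z$. Hence
$$\int\Phi'(a_i)d_i=0,\qquad\int|a_i|^{q-2}d_i^2=\|d_i\|_2^2\int|a_i|^{q-2}\le\|d_i\|_2^2.$$
Also $\int(\Phi(d_i)-|d_i|^q)\ge0$. Integrating (3.3) and summing over $i$ gives
$$1\le2\kappa^q\|v^-\|_q^q+C\|v\|_2^2.$$
By Hölder's inequality and (2.1), $\|v\|_2\le(2\|v^-\|_q)^{(q-2)/(2q-2)}$. Thus $\|v^-\|_q$ is bounded away from zero. □

### 3.2. The inequality holds below a threshold.

We recall Bourgain's theorem in its probabilistic form [8]; see also [18]. For $\Sigma\subset\{1,\dots,N\}$, let $K_s(\Sigma)$ be the norm of the map $(c_k)\mapsto\sum_{k\in\Sigma}c_ke^{ikt}$ from complex $\ell_2$ to $L_s$. If $s>2$ and each $k$ is selected independently with probability $N^{2/s-1}$, then
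$$\beta(s):=\sup_N\mathbb E\,K_s(\Sigma)<\infty.$$
Each expectation is continuous in $s$. Thus $\beta$ is lower semicontinuous, and the case $N=1$ shows that $\beta\ge1$.

PROPOSITION 3.2. *There is a finite lower semicontinuous function $C_0$ on $(2,\infty)$ with the following property. If $2<s<r$, there are blocks with $\kappa_q\le C_0(s)$ for all $2<q\le s$ and with $\kappa_r$ arbitrarily large.*

*Proof.* Put $\delta=N^{2/s-1}$ and let $\mathcal F_N$ be the Fejér kernel. Write
$$v(t)=2\sum_{k\in\Sigma}\Big(1-\frac{k}{N+1}\Big)\cos kt=\delta(\mathcal F_N(t)-1)+w(t).$$
For each $t$, $w(t)$ is a sum of independent centered variables. Rosenthal's inequality [16] gives $\mathbb E\|w\|_r\le C_r\sqrt{\delta N}=C_rN^{1/s}$. By Markov's inequality, some $\Sigma$ satisfies both $K_s(\Sigma)\le3\beta(s)$ and $\|w\|_r\le3C_rN^{1/s}$.

Then $\|v^-\|_r=O(N^{1/s})$, whereas $\|\delta\mathcal F_N\|_r\ge cN^{2/s-1/r}$. Thus $\kappa_r(\Sigma\cup-\Sigma)\to\infty$.

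Every $u\in V(\Sigma\cup-\Sigma)$ satisfies $\|u\|_s\le5\beta(s)\|u\|_2$. Hölder's inequality and (2.1) give $\|u\|_s\le C_0(s)\|u^-\|_1$, where $C_0(s)=2(5\beta(s))^{(2s-2)/(s-2)}$. □

### 3.3. The inequality holds above a threshold.

We now reverse the order of the exponents. It is essential that the bound does not deteriorate as $r$ approaches $s$.

THEOREM 3.2. *For every finite $\bar q>2$ there is a constant $C_1(\bar q)$ with the following property. If $2<r<s\le\bar q$, there are blocks with $\kappa_q\le C_1(\bar q)$ for all $s\le q\le\bar q$ and with $\kappa_r$ arbitrarily large.*

The proof passes through a nonconvex feasibility problem. Let $K\subset\mathbb R^m$ be nonempty and compact. A *system* for $K$ consists of a finite abelian group $H$ and symmetric sets $W_1,\dots,W_m\subset\widehat H$. Its *defect* is
$$d_q=\inf\big\{\|\operatorname{dist}(a(\cdot),K)\|_{L_q(H)}:\ a_j\in V(W_j),\ 1\le j\le m\big\}.$$
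The defect is nondecreasing in $q$.

We first construct systems whose approximate solutions must contain a peak that is negligible in $L_r$ but large in $L_s$. We then encode each system by a single nonnegative function, and finally turn the encoding into a block. The use of local identities to force global structure is borrowed from property testing. Two published results are needed.

*Katz's estimate* [13]. If $\mathbb F_{Q^h}=\mathbb F_Q(\alpha)$, $h\ge2$, and $\psi$ is a nontrivial character of $\mathbb F_{Q^h}^{\times}$, then
$$\Big|\sum_{y\in\mathbb F_Q}\psi(y-\alpha)\Big|\le(h-1)\sqrt Q.$$

*The Blum–Luby–Rubinfeld theorem* [5]. If a map $\sigma$ between finite abelian groups violates $\sigma(x+y)=\sigma(x)+\sigma(y)$ for a fraction $\delta<1/6$ of all pairs, then it agrees with a homomorphism outside a fraction at most $2\delta$ of its domain.

PROPOSITION 3.3. *Given $\bar q>2$, there are a compact set $K\subset\mathbb R^m$ and $\varepsilon>0$ such that, whenever $2<r<s\le\bar q$ and $\varepsilon'>0$, some system for $K$ has $d_r<\varepsilon'$ and $d_s\ge\varepsilon$.*

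*Proof.* Fix an integer $h>\bar q/2$. Partition $[-h,h]^3$ into sets $Z_1,\dots,Z_{k_0}$ of diameter at most $1/40$. Let $K$ consist of the points
$$(a_1,\dots,a_5,\ c_1,\dots,c_{k_0},\ w)\in\mathbb C^5\times\mathbb C^{k_0}\times\mathbb R^3$$
such that
$$|a_1|=\dots=|a_5|=1,\qquad a_1a_2=a_3,\qquad a_1a_4=a_5,\tag{3.4}$$
and, for some index $k$,
$$c_k=a_1,\qquad c_l=0\quad(l\ne k),\qquad w\in\overline{Z_k}.\tag{3.5}$$

*Step 1: a bounded function with one peak.* Fix $\vartheta\in(r/2,s/2)$, so that $1<\vartheta<h$. Let $Q=2^n$, with $n$ tending to infinity through the factorials. There are divisors $M$ of $Q^h-1$ with $M=Q^{\vartheta+o(1)}$. Indeed, every factor in the cyclotomic factorization of $2^{nh}-1$ is at most $3^{\varphi(nh)}=Q^{o(1)}$, where $\varphi$ is Euler's function, so a partial product will do. The number $M$ is odd, and
$$Q/M\to0,\qquad\sqrt Q\,M^{-1/r}\to0,\qquad\sqrt Q\,M^{-1/s}\to\infty.\tag{3.6}$$

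Take $\alpha$ as in Katz's estimate and a character $\psi$ of order $M$. On $\mathbb Z_M$ define
$$v(u)=Q^{-1/2}\operatorname{Re}\sum_{y\in\mathbb F_Q}\psi(y-\alpha)^u.$$
This function is even, $v(0)=\sqrt Q$, and $|v(u)|\le h$ for $u\ne0$. Its spectrum $\Omega$ has at most $2Q$ elements.

Let $\tilde v$ equal $v$ away from $0$, with $\tilde v(0)=0$. Write $e(u)=\exp(2\pi iu/M)$, and put
$$\Gamma(u)=(\operatorname{Re}e(u),\ \operatorname{Re}e(2u),\ \tilde v(u)),\qquad B_k=\Gamma^{-1}(Z_k).$$
The sets $B_k$ are symmetric.

*Step 2: the system.* Take $H=\mathbb Z_M^4$, with coordinates $(u,u',z,z')$, and impose the following conditions.

- The functions $a_1,\dots,a_5$ depend only on $(u,z)$, $(u',z)$, $(u+u',z)$, $(u,z')$, and $(u,z+z')$, respectively.
- The function $c_k$ depends only on $(u,z)$, and its frequencies in $z$ belong to $B_k$.
- The functions $w_1,w_2,w_3$ depend only on $u$, with spectra in $\{\pm1\}$, $\{\pm2\}$, and $\Omega$, respectively.

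Each condition confines a spectrum to a symmetric set, so it can be imposed on real and imaginary parts separately. We therefore have a system for $K$.

These conditions are met by
$$a_1=e(uz),\quad a_2=e(u'z),\quad a_3=e((u+u')z),\quad a_4=e(uz'),\quad a_5=e(u(z+z')),$$
$$c_k=1_{B_k}(u)e(uz),\qquad w=(\operatorname{Re}e(u),\operatorname{Re}e(2u),v(u)).$$
This vector belongs to $K$ when $u\ne0$ and is within $\sqrt Q$ of $K$ when $u=0$. Hence $d_r\le\sqrt Q\,M^{-1/r}<\varepsilon'$ for large $Q$.

*Step 3: every approximate solution has the peak.* Assume $Q/M\le1/25$. Consider functions satisfying the spectral conditions whose distance from $K$ has $L_2$ norm at most $\varepsilon$. In this step, $o(1)$ denotes a quantity tending to zero with $\varepsilon$, at a rate depending only on $K$.

Replace $a_j$ by $a_j/|a_j|$, using the value $1$ at zeros. This preserves the dependence on the variables, and (3.4) holds with $L_2$ error $o(1)$. For fixed $u$, Fourier expansion in the second variable gives
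$$\big|\mathbb E_{z,z'}a_1a_4\overline{a_5}\big|=\Big|\sum_\zeta\hat a_1(u,\zeta)\hat a_4(u,\zeta)\overline{\hat a_5(u,\zeta)}\Big|\le\max_\zeta|\hat a_1(u,\zeta)|.$$
The average over $u$ of the left side is $1-o(1)$. Thus there are a unimodular function $\phi$ and a map $\sigma:\mathbb Z_M\to\mathbb Z_M$ with
$$\|a_1-\phi(u)e(\sigma(u)z)\|_2=o(1).\tag{3.7}$$
The relation $a_1a_2=a_3$ gives, in the same way, an approximation of $a_1$ by a unimodular function $\phi_1(z)e(\sigma_1(z)u)$.

For a function $a$ of this second form, $a(u+t,z)\overline{a(u,z)}$ does not depend on $u$. Comparing the two approximations and using orthogonality in $z$, we obtain
$$\sigma(u+t)-\sigma(u)=\sigma(u'+t)-\sigma(u')$$
for all but a fraction $o(1)$ of the triples $(u,u',t)$. Fix a suitable $u'$ and apply the Blum–Luby–Rubinfeld theorem to $\sigma(\cdot+u')-\sigma(u')$. After changing $\sigma$ on a set of measure $o(1)$, we may assume in (3.7) that
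$$\sigma(u)=\mu u+t_0.$$

For $x\in H$, choose a nearest point of $K$ to the vector at $x$, and let $k(x)$ be its index in (3.5). Then $c_l$ is within $o(1)$ in $L_2$ of $1_{\{k=l\}}\phi(u)e(\sigma(u)z)$. By its spectral condition, $c_l$ is orthogonal to $1_{\{\sigma(u)\notin B_l\}}\phi(u)e(\sigma(u)z)$. It follows that $\{k=l,\ \sigma(u)\notin B_l\}$ has measure $o(1)$.

Consequently $\Gamma(\sigma(u))\in Z_{k(x)}$ outside a set of measure $o(1)$. We can therefore fix $\varepsilon\in(0,1)$, depending only on $K$, so that
$$\|w-\Gamma\circ\sigma\|_2\le1/20.\tag{3.8}$$

If $\mu\notin\{0,1,-1\}$, then $\operatorname{Re}e(\sigma(u))$ is orthogonal to $w_1$ and has norm $2^{-1/2}$, because $M$ is odd. This contradicts (3.8). If $\mu=0$, then (3.8) makes both $\cos(2\pi t_0/M)$ and $\cos(4\pi t_0/M)$ at most $1/20$ in modulus, which is impossible. Hence $\mu=\pm1$.

It follows that $v\circ\sigma\in V(\Omega)$, and
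$$\|w_3-v\circ\sigma\|_\infty\le\sqrt{|\Omega|}\,\|w_3-v\circ\sigma\|_2\le\sqrt{2Q}\Big(\frac1{20}+\sqrt{Q/M}\Big)<\frac{\sqrt Q}2.$$
Since $v\circ\sigma$ takes the value $\sqrt Q$, we conclude that $\|w_3\|_s\ge\frac12\sqrt Q\,M^{-1/s}$.

If $d_s<\varepsilon$, Step 3 applies to a vector for which $\|w_3\|_s\le h+1$. This contradicts (3.6) for large $Q$. □

We next replace the constraint $a(x)\in K$ by nonnegativity and a complementarity condition. Write $J_qf=|f|^{q-2}f$, and let $\tau_t$ denote translation by $t$. An operator on functions on a group $\Delta$ will also act on the second variable of $H\times\Delta$.

PROPOSITION 3.4. *Let $K\subset\mathbb R^m$ be nonempty and compact, $\varepsilon>0$, and $\bar q>2$. There are a finite group $\Delta=\mathbb Z_2^I$, a sum $D$ of distinct translations of $\Delta$, and positive constants $\eta,C,\varepsilon'$ with the following property. For each system for $K$ on a group $H$, there is a symmetric $W\subset\widehat{H\times\Delta}$ such that, for $2\le q\le\bar q$:*

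(a) *If $d_q\ge\varepsilon$, then*
$$\langle Df,J_qf\rangle\ge\eta\|f\|_q^q-C\|f^-\|_q^q\qquad\text{for all }f\in V(W).\tag{3.9}$$

(b) *If $d_q<\varepsilon'$, then some $f\in V(W)$ satisfies $f\ge0$, $\|f\|_q=1$, and $\langle Df,J_qf\rangle\le\eta/2$.*

*Proof.* Rescale $K$ and $\varepsilon$ so that $\varepsilon\ge2\sqrt m$. Call a closed unit lattice cube meeting $K$ a *cell*. Every point of a cell is within $\varepsilon/2$ of $K$.

Let $\mathcal Y$ be the set of pairs consisting of a cell and one of its vertices. Denote the vertex of $y\in\mathcal Y$ by $z_y\in\mathbb Z^m$. Choose an even integer $n\ge4$ with $n\ge2\max_{y,j}|z_{y,j}|$. Put $I=\mathcal Y\times\{1,\dots,2n\}$, and call $I_y=\{y\}\times\{1,\dots,2n\}$ a *row*. Each index in $I$ belongs to one row and to one cell.

Let $(e_i)$ be the basis of $\Delta=\mathbb Z_2^I$. The *profile* of a character $\chi$ of $\Delta$ is the vector
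$$\pi_y(\chi)=\frac14\sum_{i\in I_y}\chi(e_i),\qquad y\in\mathcal Y.$$
Call $\chi$ *null* if its profile is identically $0$, and a *reference character* if its profile is identically $1$. For $1\le j\le m$, choose $\chi_j$ with profile $(z_{y,j})_y$. These $m$ profiles are distinct and nonconstant.

The character $\chi_j$ has an even number $n-2z_{y,j}$ of minus signs in row $I_y$. Any character with exactly two minus signs, both in one row, is a product of two reference characters. Hence each $\chi_j$ is a product of reference characters.

For $g:\Delta\to\mathbb R$, write $g[\chi]=\sum_tg(t)\chi(t)$. Let $\mathcal L$ be the space on which $g[\chi]=0$ for all null $\chi$. Let $D$ be the sum of $\tau_t$ over all $t\ne0$ that are not of the form $e_i+e_{i'}$ with $i,i'$ in the same cell. Finally, let $\mathcal C$ be the closed cone of functions
$$g=\sum_y\lambda_y\sum_{i\in I_y}1_{\{t+e_i\}},\tag{3.10}$$
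where $t\in\Delta$ and $\lambda\ge0$ is supported on one cell. For these functions,
$$g[\chi]=4\chi(t)\sum_y\lambda_y\pi_y(\chi).\tag{3.11}$$

We claim that
$$\mathcal C=\{g\in\mathcal L:\ g\ge0,\ \langle Dg,J_qg\rangle=0\}.\tag{3.12}$$
The inclusion from left to right is immediate. Take $g\ne0$ on the right, and translate it so that $0$ is in its support. The other support points correspond to pairs of indices within a cell, and any two of these pairs intersect. Thus they lie in one cell, and they either have a common index or form a triangle.

In the triangle case, there is a null character equal to $1$ on the three basis vectors involved. It gives $g[\chi]>0$, a contradiction. Otherwise $g=\sum_ig_i1_{\{t+e_i\}}$ for some $t$, with $i$ restricted to one cell. Comparing null characters that differ by an exchange of two signs shows that $g_i$ is constant on each row. This proves (3.12).

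Given a system, define $W$ by requiring that the function $x\mapsto f(x,\cdot)[\chi]$, abbreviated $f[\chi]$, be zero for null $\chi$, be constant for reference $\chi$, and belong to $V(W_j)$ for $\chi=\chi_j$. All other characters, including the trivial one, are unrestricted.

(a) It suffices to find $\eta\in(0,1)$, independent of the system and of $q$, such that $d_q\ge\varepsilon$ excludes
$$f\in V(W),\qquad\|f\|_q=1,\qquad\|f^-\|_q\le\eta,\qquad\langle Df,J_qf\rangle\le\eta.\tag{3.13}$$
Indeed, (3.9) then holds with $C=(|\Delta|+1)\eta^{-\bar q}$.

Suppose (3.13) holds. Below, $o(1)$ tends to zero with $\eta$, uniformly in the system and in $q\in[2,\bar q]$. By (3.12), homogeneity, and compactness, for each $\delta>0$ there is $C_\delta$ such that
$$\operatorname{dist}_{L_q(\Delta)}(g,\mathcal C)^q\le\delta\|g\|_q^q+C_\delta\big(\|g^-\|_q^q+\langle Dg^+,J_qg^+\rangle\big)$$
for all $g\in\mathcal L$ and $q\in[2,\bar q]$. Hölder's inequality gives $\langle Df^+,J_qf^+\rangle\le(1+2|\Delta|)\eta$. Integrating over $H$, we obtain a function $g$ with $g(x,\cdot)\in\mathcal C$ for every $x$ and $\|f-g\|_q=o(1)$.

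Let $t(x)$ and $\lambda(x)$ be its parameters in (3.10), and put $\omega=\sum_y\lambda_y$. For small $\eta$, $\|\omega\|_q$ lies between fixed positive constants. By (3.11), for each reference character $\chi$ the function $4\chi(t(x))\omega(x)$ is within $o(1)$ in $L_q$ of the constant $f[\chi]$.

Taking absolute values shows that $\|\omega-\omega_0\|_q=o(1)$ for a constant $\omega_0$ bounded away from zero. It follows that each reference character is constant on $t(x)$ outside a set of measure $o(1)$. The same then holds for $\chi_j$. Call the resulting constant sign $\epsilon_j$, and put
$$a_j=\epsilon_jf[\chi_j]/(4\omega_0)\in V(W_j).$$
By (3.11), $a$ is within $o(1)$ in $L_q$ of $\sum_y\lambda_yz_y/\omega$. This last function takes its values in cells; where $\omega=0$ we assign it any value in $K$. Hence $d_q\le\varepsilon/2+o(1)$, which proves (a).

(b) Choose $a_j\in V(W_j)$ and $a':H\to K$ with $\|a-a'\|_q<\varepsilon'$. Write $a'(x)=\sum_y\lambda_y(x)z_y$ as a convex combination of the vertices of one cell. Define $g(x,\cdot)$ by (3.10) with $t=0$, and set
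$$f=g+\frac4{|\Delta|}\sum_j\big((a_j-a_j')\chi_j+|a_j-a_j'|\big).$$
Then $f\ge0$. By (3.11), $f[\chi]$ equals $0$ for null $\chi$, equals $4$ for reference $\chi$, and equals $4a_j$ for $\chi=\chi_j$. Thus $f\in V(W)$.

Moreover, $\|f-g\|_q=O(\varepsilon')$, $\langle Dg,J_qg\rangle=0$, and $\|g\|_q$ lies between fixed positive constants. These estimates are uniform in the system and in $q\in[2,\bar q]$. For sufficiently small $\varepsilon'$, the function $f/\|f\|_q$ satisfies (b). □

It remains to impose the value of $\langle Df,J_qf\rangle$ through a spectral condition. We take tensor powers and project onto one eigenspace. The projection is evaluated by the classical saddle-point method, with extra factors inserted to suppress all but one saddle.

*Proof of Theorem* 3.2. Given $\bar q$, take $K,\varepsilon$ from Proposition 3.3 and then $\Delta,D,\eta,C,\varepsilon'$ from Proposition 3.4. All of these depend only on $\bar q$.

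For $2<r<s\le\bar q$, the two propositions give a symmetric set $W\subset\widehat{H\times\Delta}$ for which (3.9) holds at every $q\in[s,\bar q]$. They also give $f\in V(W)$ with
$$f\ge0,\qquad\|f\|_r=1,\qquad\lambda:=\langle Df,f^{r-1}\rangle\le\eta/2.$$

Let $P$ be the averaging operator on $\mathbb Z_3$. Let $L$ be a positive multiple of $3$, to be chosen in terms of $\bar q$ alone. On $(H\times\Delta)^n\times\mathbb Z_3^{Ln}$ define
$$T=\sum_{i=1}^nD^{(i)}+\sum_{j=1}^{Ln}P^{(j)},\qquad\ell=\lfloor n\lambda\rfloor+Ln/3,$$
where a superscript indicates the variable acted upon. Every character is an eigenfunction of $T$ with an integer eigenvalue. Let $\Lambda_n$ be the symmetric set of characters in $W^n\times\widehat{\mathbb Z}_3^{\,Ln}$ with eigenvalue $\ell$.

*Step 1: the bound for $s\le q\le\bar q$.* Let $v\in V(\Lambda_n)$, $\|v\|_q=1$, and $t=\|v^-\|_q$. For any translation $\tau$, Hölder's inequality gives $\langle\tau v,J_qv\rangle\ge-2t$. Hence $\langle P^{(j)}v,J_qv\rangle\ge1/3-2t$. Applying (3.9) in each of the first $n$ variables, with the others fixed, gives
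$$\ell=\langle Tv,J_qv\rangle\ge n(\eta-Ct^q)+Ln(1/3-2t).$$
Therefore $(C+2L)t\ge\eta/2$. In particular $0\notin\Lambda_n$, and if $\Lambda_n$ is nonempty,
$$\kappa_q(\Lambda_n)\le2(C+2L)/\eta=:C_1(\bar q).$$

*Step 2: the choice of $L$.* There is a constant $C_2$, depending only on $\bar q$, such that
$$\|e^{i\theta D}g\|_r\le\exp\big(C_2(r-2)\theta^2\big)\|g\|_r\tag{3.14}$$
for real $g$ on $\Delta$, real $\theta$, and $2<r\le\bar q$.

To see this, normalize $\sum g^2=1$, and put $a=g^2$, $b=|e^{i\theta D}g|^2$, and $\nu=r/2$. Since $D$ is real and symmetric, $\sum b=1$ and
$$b\ge(\cos(\theta D)g)^2\ge a-|\Delta|^2\theta^2\sqrt a.$$
The function $t^\nu-\nu t$ decreases on $[0,1]$, and $1-t^{\nu-1}\le(\nu-1)\log(1/t)$. Thus
$$\sum b^\nu-\sum a^\nu\le\nu(\nu-1)\sum_{b<a}(a-b)\Big(1+\log\frac1a\Big)\le2|\Delta|^3\nu(\nu-1)\theta^2.$$
Together with $\sum a^\nu\ge|\Delta|^{1-\nu}$, this proves (3.14). By integration it also holds on $H\times\Delta$, with the same constant.

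On $\mathbb Z_3$, the vector $e^{i\theta P}1_{\{0\}}$ has entries $(2+e^{i\theta})/3$, $(e^{i\theta}-1)/3$, and $(e^{i\theta}-1)/3$. Their squared moduli sum to $1$, and each modulus is at most $e^{-\theta^2/36}$ for $|\theta|\le\pi$. If $g_0$ is the positive multiple of $1_{\{0\}}$ with $\|g_0\|_r=1$, it follows that
$$\|e^{i\theta P}g_0\|_r\le\exp\big(-(r-2)\theta^2/(36r)\big).$$
Fix $L\ge36\bar q(C_2+1)$, and put $F=f^{\otimes n}\otimes g_0^{\otimes Ln}$. Then $F\ge0$, $\|F\|_r=1$, and
$$\|e^{i\theta T}F\|_r\le e^{-(r-2)n\theta^2},\qquad|\theta|\le\pi.\tag{3.15}$$

*Step 3: failure at $r$.* The projection of $F$ onto $V(\Lambda_n)$ is
$$v_n=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i\theta(T-\ell)}F\,d\theta.$$
From now on $f$ and $r$ are fixed and $n\to\infty$. Implied constants may depend on them.

On the finite support of $f$, put $h_1=Df/f$ and $h_2=D^2f/f$. Under the probability measure with density $F^r$, the first $n$ coordinates $x_1,\dots,x_n$ are independent, each with density $f^r$. Since $\mathbb Eh_1=\lambda$, the variables
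$$Z_n=n^{-1/2}\Big(\sum_{i=1}^nh_1(x_i)-\lfloor n\lambda\rfloor\Big)$$
have bounded second moments. Extend $Z_n$ by zero off the support of $F$.

Fix $\xi\in\mathbb R$ and put $\theta=\xi/\sqrt n$. Taylor expansion of each factor gives, uniformly on the support of $F$,
$$\frac{e^{i\theta(T-\ell)}F}{F}=\exp\Big(i\xi Z_n-\frac{\xi^2}{2n}\sum_{i=1}^n(h_2-h_1^2)(x_i)-\frac{L\xi^2}9+O(n^{-1/2})\Big).$$
For each of the $(L+1)n$ factors, the integral of the $r$th power of its modulus is $1+O(1/n)$ on its original support and $O(n^{-r/2})$ off it. Hence the integral of $|e^{i\theta T}F|^r$ off the support of $F$ is $O(n^{1-r/2})$. This tends to zero because $r>2$.

The law of large numbers, applied to the bounded variables $(h_2-h_1^2)(x_i)$, now yields
$$\big\|e^{i\theta(T-\ell)}F-Fe^{i\xi Z_n-c\xi^2}\big\|_r\to0,\qquad c=\tfrac12\mathbb E(h_2-h_1^2)+L/9.$$
Comparison with (3.15) shows that $c\ge r-2>0$. The same bound permits dominated convergence in $\xi$, and gives
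$$\Big\|2\pi\sqrt n\,v_n-\sqrt{\pi/c}\;Fe^{-Z_n^2/(4c)}\Big\|_r\to0.$$
The second function is nonnegative. Its norm is bounded away from zero, since the second moments of $Z_n$ are bounded. Thus $v_n\ne0$ for large $n$ and $\|v_n^-\|_r/\|v_n\|_r\to0$. Hence $\Lambda_n$ is a block for large $n$, and $\kappa_r(\Lambda_n)\to\infty$. □

### 3.4. The range $1<p<2$.

*Proof of Theorem* 3.1. The map $p\mapsto p/(p-1)$ is a homeomorphism from $(1,2)$ onto $(2,\infty)$. The function $q\mapsto\kappa_q(\Lambda)$ is a supremum of continuous functions, so the set where it is finite is $F_\sigma$. Necessity follows from Proposition 2.1.

Conversely, let $E'\subset(2,\infty)$ be an $F_\sigma$ set. Since $C_0$ is finite and lower semicontinuous, we can write $E'=\bigcup_{j\ge1}E_j$, where $E_j$ is compact and $C_0$ is bounded on $E_j$.

Let $U_k$ be the block of all nonzero characters of $\mathbb Z_{k+1}$. The function $(k+1)1_{\{0\}}-1$ shows that $\kappa_r(U_k)\to\infty$ for every $r>2$.

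We claim that for each $j$ there is a family $\mathcal B_j$ of blocks such that
$$\sup_{W\in\mathcal B_j}\kappa_q(W)<\infty\iff q\in E_j\qquad(q>2).\tag{3.16}$$
If $E_j$ is empty, use the blocks $U_k$. Otherwise, let $\mathcal B_j$ consist of all blocks satisfying
$$\kappa_q(W)\le\max\Big\{\sup_{E_j}C_0,\ C_1(\max E_j)\Big\}\qquad\text{for all }q\in E_j.$$
Let $r>2$ lie outside $E_j$. Apply Proposition 3.2 at the nearest point of $E_j$ below $r$, and Theorem 3.2, with $\bar q=\max E_j$, at the nearest point above $r$. Take the product of the resulting blocks, omitting a factor if the corresponding point does not exist. By (3.1), the product belongs to $\mathcal B_j$. By (3.2), its constant $\kappa_r$ can be made arbitrarily large. This proves (3.16).

Now consider the countable family
$$U_k\times W_1\times\dots\times W_k,\qquad k\ge1,\quad W_j\in\mathcal B_j.$$
If $q\in E_j$, then (3.1) bounds $\kappa_q$ on this family by the largest of $\sup_{\mathcal B_j}\kappa_q$ and the finitely many numbers $\kappa_q(U_k)$ with $k<j$. If $r\notin E'$, first choose $k$ large and then choose each $W_j$ with $\kappa_r(W_j)$ sufficiently large. By (3.2), $\kappa_r$ is unbounded on the family.

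Proposition 3.1 therefore gives $\Lambda$ with $\{q>2:\kappa_q(\Lambda)<\infty\}=E'$. Proposition 2.1 completes the proof. □

The following examples illustrate the theorem.

*Example* 3.1. Fix any $p_0\in(1,2)$ and take $E=\{p_0\}$. In $L_{p_0}$, every right-hand side satisfying (BL) satisfies (R). For every other $p\in(1,2)$, the same equations satisfy (GCQ) at no right-hand side, and $f_p$ has no Lagrange multiplier for some right-hand side satisfying (BL). Taking $E=(1,2)\setminus\{p_0\}$ reverses these roles.

*Example* 3.2. The valid exponents in $(1,2)$ can form any given Cantor subset of that interval, or can be exactly the rational numbers in it. They cannot be exactly the irrational numbers, which do not form an $F_\sigma$ set.

### 3.5. The range $p>2$.

We end by showing that Theorem 3.1 becomes false if $(1,2)$ is replaced by a larger open interval of exponents. The result parallels the theorem of Bachelis and Ebenstein [2] on $\Lambda(q)$ sets with $q<2$. Its proof uses the classical device of averaging with stable random variables.

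PROPOSITION 3.5. *If $p\in E(\Lambda)$ and $p>2$, then $(p-\varepsilon,p]\subset E(\Lambda)$ for some $\varepsilon>0$.*

*Proof.* Here $1<q<2$ and $\kappa=\kappa_q(\Lambda)<\infty$. For $1<r<2$, let $\zeta_r$ be the stable variable with $\mathbb Ee^{-t\zeta_r}=e^{t^r}$ for $t\ge0$. Its $q$th absolute moment is finite exactly when $q<r$.

The norms $\|\zeta_r^-\|_q$ are bounded, because $\mathbb Ee^{-\zeta_r}=e$. As $r\downarrow q$, the variable $\zeta_r$ converges in law to $\zeta_q$, so $\|\zeta_r\|_q\to\infty$. Thus for all $r>q$ sufficiently close to $q$,
$$\kappa\|\zeta_r^-\|_q\le\tfrac12\|\zeta_r\|_q.$$

Fix such an $r$. Let $v\in V(\Lambda)$, $a=\|v^+\|_r$, and $b=\|v^-\|_r$. With independent copies $\zeta^{(j)}$ of $\zeta_r$, form
$$w_N(t)=N^{-1/r}\sum_{j=1}^N\zeta^{(j)}v(t+2\pi j/N)\in V(\Lambda).$$
By stability, $w_N(t)$ has the law of $a_N(t)\zeta^{(1)}-b_N(t)\zeta^{(2)}$, where $a_N\to a$ and $b_N\to b$ uniformly. Taking expectations in $\|w_N\|_q^q\le\kappa^q\|w_N^-\|_q^q$ and passing to the limit gives
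$$(a-b)\|\zeta_r\|_q\le\|a\zeta^{(1)}-b\zeta^{(2)}\|_q\le\kappa\big(a\|\zeta_r^-\|_q+b\|\zeta_r\|_q\big).$$
Hence $a\le2(1+\kappa)b$, and $\kappa_r(\Lambda)<\infty$. The assertion follows from Proposition 2.1. □
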